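\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[mathscr]{eucal}
\usepackage{fullpage,parskip,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ten}[1]{\bm{\mathscr{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lev}{\bm{\ell}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\bphi}{\bm{\varphi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Sample}{\textnormal{\textsc{Sample}}}
\newcommand{\FindRange}{\textnormal{\textsc{FindRange}}}
\newcommand{\Truncate}{\textnormal{\textsc{Truncate}}}
\newcommand{\Sweep}{\textnormal{\textsc{Sweep}}}
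\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vecz}{vec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Relative-Error Tucker Decomposition\\ from a Near-Optimal Number of Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leverage score sampling solves a step of alternating least squares (ALS) for
Tucker decomposition after reading few entries of the input, but it gives no
guarantee for the decomposition that ALS ends with.
We show that overestimates for the leverage scores are enough to solve the
whole nonconvex problem.
Let the input be an \emph{arbitrary} $I_1\times\dots\times I_N$ tensor.
Suppose we are given a vector of overestimates with sum $T_n$ for each mode
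$n$, and let $T=T_1\cdots T_N$.
Our algorithm adaptively reads $(\sum_n I_nR_n+T)\cdot\poly(N/\eps,\log T)$
entries. It returns a Tucker decomposition of rank $(R_1,\dots,R_N)$ whose
loss, with or without L2 regularization, is within a factor $1+\eps$ of the
best decomposition whose factors obey the overestimates.
When the overestimates are exact, $\sum_n I_nR_n+T$ is the size of the output.
We prove that the number of entries is optimal up to the
$\poly(N/\eps,\log T)$ factor.
The algorithm is a reduction to instances whose size does not depend on
$I_1,\dots,I_N$, and it preserves the approximation ratio of whichever solver
is applied to them.
In particular, it matches the factor $N$ of the higher-order SVD, up to
$1+\eps$, in time linear in $\sum_n I_n$ and polynomial in $T$, $N$, and
$1/\eps$.
\end{abstract}

\section{Introduction}

The Tucker decomposition is one of the basic ways to compress multiway
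data~\citep{kolda2009}.
It replaces a tensor that has $I_1\cdots I_N$ entries by a core with
$R=R_1\cdots R_N$ entries and $N$ factor matrices with $\sum_n I_nR_n$ entries
in total.
The output is so much smaller than the input that reading the input can be the
main cost, especially if each entry comes from a measurement or a simulation.

The most common algorithm in practice is alternating least squares (ALS).
\citet{fahrbach2021} showed that its core update, a ridge regression problem
with a Kronecker product design matrix, can be solved within a factor $1+\eps$
from $O(R\log R+R/\eps)$ entries.
The entries are sampled according to the leverage scores of the factor
matrices, and overestimates for these scores work as well.
The factor updates can also be sampled~\citep{ma2021,fahrbach2022}.
Results of this kind compare a sampled step of ALS with an exact step.
They do not compare the final decomposition with the best one, and the gap can
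be unbounded.
For example, if $\mat u$ and $\mat v$ are orthonormal and
$\ten X=\mat u^{\otimes N}+\delta\mat v^{\otimes N}$, then
$\delta\mat v^{\otimes N}$ is a fixed point of unregularized rank-one ALS with
squared error $1$, while $\mat u^{\otimes N}$ has squared error $\delta^2$.
Algorithms with global guarantees, such as the higher-order SVD (HOSVD) of
\citet{delathauwer2000} and the sketching algorithms of \citet{song2019}, read
every nonzero entry.

We ask whether a global guarantee is possible with the sample sizes of sampled
ALS.
Some prior information is needed, since a tensor with one nonzero entry has
rank one and cannot be approximated without finding that entry.
We show that overestimates for the leverage scores of the factors are enough,
even when nothing else is known about the factors.
Uniform overestimates give the familiar class of incoherent decompositions.
The overestimates restrict only the decomposition that we compete against.
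The input is arbitrary, and we assume nothing about its noise, its largest
entry, or its singular values.

\subsection{Our Contributions}

Let $\btau^{(n)}\in\R^{I_n}_{\ge0}$ be the overestimates for mode $n$, let
$T_n\ge R_n$ be their sum, and let $T=T_1\cdots T_N$.
Let $\OPT_{\btau}$ be the best loss among decompositions of rank
$(R_1,\dots,R_N)$ whose $n$-th factor has leverage scores at most
$\btau^{(n)}$ for every $n$.
Exact scores give $T=R$, and coherence $\mu$ gives $T=\mu^NR$.

\begin{enumerate}
\item Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:main})
is that
\[
  \Big(\sum_{n=1}^N I_nR_n+T\Big)\cdot\poly(N/\eps,\log T)
\]
adaptively chosen entries suffice to find a decomposition of rank
$(R_1,\dots,R_N)$ with loss at most $(1+\eps)\OPT_{\btau}$.
The loss is the L2-regularized loss of \citet{fahrbach2021}, for any
$\lambda\ge0$.
The degree of the polynomial is an absolute constant, so there is no factor
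such as $\eps^{-N}$ or $\log^N T$.

\item The result is a black-box reduction.
Any $\alpha$-approximation algorithm for fully observed tensors, run on
$O(\eps^{-2})$ small instances, gives loss at most
$(1+\eps)\alpha\,\OPT_{\btau}$.
The ratio $1+\eps$ above uses an exact solver, which is not efficient.
For $\lambda=0$ we get two efficient algorithms, with running time
$(\sum_nI_nR_n^2+T^{O(1)})\cdot\poly(N/\eps,\log T)$.
One has ratio $(1+\eps)N$ at the prescribed rank.
The other has ratio $1+\eps$ and outputs a model that is larger by a factor
$\poly(N/\eps,\log T)$ (Theorem~\ref{thm:sweep}).

\item If the $\btau^{(n)}$ overestimate suitable \emph{ridge} leverage scores
of the unfoldings of the input, then these guarantees hold against the
unrestricted optimum (Corollary~\ref{cor:ridge}).

\item For uniform overestimates, any algorithm with a finite approximation
ratio must read $(\sum_nI_nR_n+T)/(N+4)$ entries (Theorem~\ref{thm:lower}).
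Both terms in our bound are therefore necessary.
\end{enumerate}

The proof has three parts.
We first find a good subspace for mode $n$ while reading only about $R_n$ full
fibers, although about $T/T_n$ fibers have to be examined.
We then combine the modes through nested bases, so that the cost of
oversampling is paid once and not once per mode.
Finally, an outer iteration brings the rank back to $(R_1,\dots,R_N)$ at the
cost of only a $1+\eps$ factor.

\subsection{Related Works}

\paragraph{Tensor Decomposition.}
Sampled ALS has been studied for CP decomposition~\citep{cheng2016,larsen2022},
Tucker decomposition~\citep{fahrbach2021,ma2021,fahrbach2022}, and tensor
completion~\citep{ghadiri2025}, with guarantees for individual steps.
Finding an optimal Tucker decomposition is NP-hard~\citep{hillar2013}.
The HOSVD is an $N$-approximation in squared error~\citep{delathauwer2000},
and this analysis is tight~\citep{fahrbach2025}.
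\citet{song2019} and \citet{mahankali2024} give relative-error algorithms that
either increase the rank or take time exponential in it.
These algorithms read the whole input.

\paragraph{Approximation from Few Entries.}
The works closest to ours choose which entries to read.
\citet{krishnamurthy2013} recover an incoherent tensor of exact rank $r$ and
side length $I$ from about $Ir^{N-1/2}$ adaptive samples.
\citet{zhang2019} recovers a tensor of exact Tucker rank from as many entries
as it has degrees of freedom, under rank conditions on the sampled blocks.
His error bounds for noisy tensors, like those for mode-wise CUR
decompositions~\citep{cai2021}, depend on the conditioning of these blocks.
Cross approximation~\citep{oseledets2008} also reads few fibers, but its
guarantee concerns a well-chosen cross that is found heuristically.
\citet{haselby2024} and \citet{luo2026} design sampling patterns of nearly
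linear size for recovering a low-rank tensor, under assumptions on the factors
or with a dependence on the condition number.
For uniformly random entries, efficient algorithms use about $I^{N/2}$ samples,
and this is conjectured to be necessary in the presence of
noise~\citep{barak2016}.
For matrices, \citet{chiu2013} analyze skeleton decompositions under
incoherence, \citet{kelner2023} tolerate arbitrary noise with an error factor
$r^{1.5+o(1)}$, and \citet{musco2017} achieve relative error for positive
semidefinite inputs.
We know of no earlier algorithm for $N\ge3$ whose number of queries is linear
in the side lengths and whose ratio on arbitrary inputs, against incoherent
decompositions, depends only on $N$.

\paragraph{Sampling Techniques.}
We use several known ideas.
The basic sampling estimates are due to \citet{drineas2006,drineas2011}, and
Lemma~\ref{lem:pool} is a variant of the affine embeddings of
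\citet{clarkson2013}.
Algorithm~\ref{alg:range} builds on length-squared sampling~\citep{frieze2004}
and its adaptive version~\citep{deshpande2006}.
\citet{krishnamurthy2013} and \citet{wang2018} estimate the residual norms in
this method from sampled rows, assuming that the columns are incoherent.
We avoid that assumption by letting the selected columns change the
distribution of the rows.
Nested bases come from the tensor train decomposition~\citep{oseledets2011},
and \citet{bharadwaj2024} showed how to sample from their leverage scores.
Our outer iteration uses a potential argument in the style of weak
regularity~\citep{frieze1999} and agnostic boosting~\citep{feldman2010}.
Ridge leverage scores were introduced by \citet{alaoui2015} and applied to
low-rank approximation by \citet{cohen2017}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation and Terminology.}
We write $\mat x$, $\mat X$, and $\ten X$ for vectors, matrices, and tensors.
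Row $i$ and column $j$ of $\mat X$ are $\mat x_{i:}$ and $\mat x_{:j}$.
The input $\ten X\in\R^{I_1\times\dots\times I_N}$ has order $N\ge2$.
A \emph{query} reveals one entry and may depend on earlier answers.
Running times count real arithmetic operations, and the SVD of an $a\times b$
matrix costs $O(ab\min\{a,b\})$.
The symbol $\Lambda$ stands for a quantity bounded by a polynomial of absolute
constant degree in $N$, $\log(2T)$, and the reciprocal of the accuracy
parameter ($\eps$ or $\eta$) of the statement at hand.
Its value may change from one occurrence to the next.

\paragraph{Linear Algebra.}
The norm $\norm{\cdot}$ is the Euclidean or Frobenius norm, and
$\norm{\cdot}_2$ is the spectral norm.
We write $\mat A^+$ for the pseudoinverse and $\col(\mat A)$ for the column
space.
A matrix is \emph{orthonormal} if its columns are, and all projections are
orthogonal.
If $\mat D$ has rank at most $r$, then
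\begin{equation}
\label{eq:holder}
  \ip{\mat A}{\mat D}\le\sqrt r\,\norm{\mat A}_2\norm{\mat D}.
\end{equation}

\paragraph{Tensor Products.}
The mode-$n$ unfolding $\mat X_{(n)}$ has the mode-$n$ fibers of $\ten X$ as
its columns.
The product $\ten X\times_n\mat A$ is the tensor whose mode-$n$ unfolding is
$\mat A\mat X_{(n)}$.
The \emph{sequential unfolding} $\mat X_{[n]}$ has rows indexed by
$(i_1,\dots,i_n)$ and columns indexed by $(i_{n+1},\dots,i_N)$.
Multi-indices are ordered lexicographically, in agreement with the Kronecker
product $\otimes$.

\paragraph{Tucker Decomposition.}
A \emph{decomposition} $\theta=(\ten G,\mat A^{(1)},\dots,\mat A^{(N)})$
consists of a core $\ten G\in\R^{R_1\times\dots\times R_N}$ and factors
$\mat A^{(n)}\in\R^{I_n\times R_n}$.
Its tensor is $\ten L(\theta)=\ten G\times_1\mat A^{(1)}\cdots\times_N\mat A^{(N)}$.
For $\lambda\ge0$, its loss on $\ten X$ is
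\[
  f_{\ten X}(\theta)=\norm{\ten X-\ten L(\theta)}^2+p(\theta),
  \qquad
  p(\theta)=\lambda\Big(\norm{\ten G}^2+\sum_{n=1}^N\norm{\mat A^{(n)}}^2\Big).
\]
An \emph{$\alpha$-approximate solver}, for $\alpha\ge1$, takes a fully known
tensor $\ten Y$ and returns $\theta$ with
$f_{\ten Y}(\theta)\le\alpha\inf f_{\ten Y}$.

\paragraph{Ridge Leverage Scores.}
For $\nu\ge0$, the vector $\lev^\nu(\mat A)$ of $\nu$-ridge leverage scores is
the diagonal of $\mat A(\mat A\tp\mat A+\nu\mat I)^+\mat A\tp$.
The leverage scores $\lev(\mat A)=\lev^0(\mat A)$ are the squared row norms of
any orthonormal basis of $\col(\mat A)$, and they sum to the rank.
Inequalities between vectors are entrywise.
We use two standard facts: $\lev(\mat A)\le\lev(\mat B)$ if
$\col(\mat A)\subseteq\col(\mat B)$, and
$\lev(\mat A\otimes\mat B)=\lev(\mat A)\otimes\lev(\mat B)$.

\begin{definition}
Let $\btau^{(n)}\in\R_{\ge0}^{I_n}$ have sum $T_n\ge R_n$, and let
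$T=T_1\cdots T_N$.
A decomposition is \emph{admissible} if $\lev(\mat A^{(n)})\le\btau^{(n)}$ for
all $n$.
We write $\OPT_{\btau}$ for the infimum of $f_{\ten X}$ over admissible
decompositions, and $\OPT$ for the infimum over all decompositions.
\end{definition}

\section{Subspace Selection by Leverage Score Sampling}
\label{sec:matrix}

This section is about matrices.
We have query access to a matrix $\mat M$, and there is an unknown low-rank
matrix $\mat L$, the \emph{competitor}.
We want a projection $\mat P$ of small rank such that $\mat P\mat L$
approximates $\mat M$ almost as well as $\mat L$ does.
This is more than asking for a good low-rank approximation of $\mat M$.
We need the stronger property because the row space of $\mat L$ will carry the
structure of the other modes of a tensor, and $\mat P\mat L$ keeps that
structure.
Appendix~\ref{app:matrix} contains the proofs for this section.

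Define the \emph{excess}
$\exc(\mat P;\mat M,\mat L)=\norm{\mat M-\mat P\mat L}^2-\norm{\mat M-\mat L}^2$.
With $\mat D=(\mat I-\mat P)\mat L$, expanding the square gives
\begin{equation}
\label{eq:excess}
  \exc(\mat P;\mat M,\mat L)
  =2\ip{\mat M-\mat L}{\mat D}+\norm{\mat D}^2
  =2\ip{(\mat I-\mat P)\mat M}{\mat D}-\norm{\mat D}^2 .
\end{equation}

\begin{definition}
Let $\bphi\in\R^J_{\ge0}$ have sum $\Phi\ge1$, and let $\zeta\in(0,1/4]$.
Then $\Sample(\bphi,\zeta)$ is a random matrix with
$s=\lceil3\Phi\zeta^{-3}\ln(2\Phi/\zeta)\rceil$ independent rows, each equal to
$\mat e_j\tp/\sqrt{sq_j}$ with probability $q_j=\varphi_j/\Phi$.
\end{definition}

The next lemma collects the standard properties of this matrix.

\begin{lemma}
\label{lem:sample}
Let $\mat S=\Sample(\bphi,\zeta)$, and let $\mat H$ and $\mat B$ be fixed
matrices with $J$ rows.
Suppose that $\mat H$ has at most $\Phi$ columns, $\norm{\mat H}_2\le1$, and
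$\norm{\mat h_{j:}}^2\le\varphi_j$ for all $j$.
With probability at least $1-3\zeta$,
\begin{align}
  \norm{\mat H\tp\mat S\tp\mat S\mat H-\mat H\tp\mat H}_2&\le\zeta,\label{eq:s1}\\
  \norm{\mat H\tp\mat S\tp\mat S\mat B-\mat H\tp\mat B}&\le\zeta\norm{\mat B},\label{eq:s2}\\
  \norm{\mat S\mat B}^2&\le\norm{\mat B}^2/\zeta.\label{eq:s3}
\end{align}
If $\mat H$ is orthonormal and $\mat B=(\mat I-\mat H\mat H\tp)\mat M$, then
\eqref{eq:s1} and \eqref{eq:s2} imply
\begin{equation}
\label{eq:s4}
  \norm{(\mat S\mat H)^+\mat S\mat M-\mat H\tp\mat M}\le2\zeta\norm{\mat B}.
\end{equation}
\end{lemma}

Our first step restricts $\mat M$ to a random \emph{pool} of columns.
Choosing the pool requires no queries.

\begin{lemma}
\label{lem:pool}
Suppose that $\lev(\mat L\tp)\le\bphi$, and let $\mat S=\Sample(\bphi,\zeta)$.
With probability at least $1-3\zeta$, every projection $\mat P$ with
$\exc(\mat P;\mat M\mat S\tp,\mat L\mat S\tp)\le\zeta^2\norm{(\mat M-\mat L)\mat S\tp}^2$
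satisfies
\[
  \norm{\mat M-\mat P\mat L}^2\le(1+25\zeta)\norm{\mat M-\mat L}^2 .
\]
\end{lemma}

For mode $n$ of a tensor, the pool $\mat C=\mat M\mat S\tp$ can have about
$T/T_n$ columns of length $I_n$.
We can afford to read about $T_n$ of its rows, but only about $R_n$ of its
columns.
The natural plan is to sample rows and use them to choose the columns.
A single round of this fails.
Let $\mat u$ be a unit vector with small entries and $u_i=0$.
Suppose that a small group of columns of $\mat C$ equal $\mat u+\mat e_i$, a
second group of the same size equal $-\mat e_i$, and the rest are zero.
Let $\mat L$ equal $\mat u/2$ on both groups and zero elsewhere.
A row sample is likely to miss row $i$, and then it sees only the first group.
Projecting onto $\mat u+\mat e_i$ has excess $\norm{\mat C-\mat L}^2/10$.

Reading one column of the first group does reveal row $i$, and sampling that
row reveals the second group.
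Algorithm~\ref{alg:range} therefore adds the leverage scores of the columns
read so far to the row weights, and repeats.

\begin{algorithm}[H]
\caption{Finding a subspace by alternating row and column sampling.}
\label{alg:range}
\begin{algorithmic}[1]
\Function{FindRange}{$\mat C\in\R^{I\times J}$, row weights $\btau$, rank $r$, accuracy $\eta$}
  \State Set $\xi\gets(\eta/128)^2$ and $m\gets\lceil\xi^{-3}\rceil$
  \State Set $\mat S\gets\Sample(\btau,\eta/8)$ and let $\mat V$ hold the top
    $\min\{r,J\}$ right singular vectors of $\mat S\mat C$ \label{line:rows}
  \State Set $\mat S'\gets\Sample(\lev(\mat V),\xi)$ \label{line:cols}
  \State Let $\mat W_0$ be an orthonormal basis of $\col(\mat C(\mat S')\tp)$,
    or any unit vector if this space is zero
  \For{$t=0$ to $m-1$}
    \State Set $\mat S\gets\Sample(2\btau+3\lev(\mat W_t),\xi)$ and
      $\widetilde{\mat Z}\gets\mat S\mat C-\mat S\mat W_t(\mat S\mat W_t)^+\mat S\mat C$
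      \label{line:residual}
    \State Draw $\lceil4r\xi^{-5}\rceil$ independent indices $j$ with probability
      $\norm{\widetilde{\mat z}_{:j}}^2/\norm{\widetilde{\mat Z}}^2$
      (none if $\widetilde{\mat Z}=\mat0$) \label{line:draw}
    \State Extend $\mat W_t$ to an orthonormal basis $\mat W_{t+1}$ of the span of
      $\mat W_t$ and these columns $\mat c_{:j}$
  \EndFor
  \State \textbf{return} $\mat W_t$ for a uniformly random $t\in\{0,\dots,m-1\}$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:range}
Let $\eta\in(0,1)$ and $1\le r\le\norm{\btau}_1$.
Let $\mat L$ be any fixed matrix of rank at most $r$ with $\lev(\mat L)\le\btau$.
With probability at least $1-\eta$, Algorithm~\ref{alg:range} returns an
orthonormal $\mat W$ with
\[
  \exc(\mat W\mat W\tp;\mat C,\mat L)\le\eta\norm{\mat C-\mat L}^2 .
\]
For some $\kappa=\poly(1/\eta,\log(2\norm{\btau}_1))$, it reads at most
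$\kappa r$ columns and $\kappa\norm{\btau}_1$ rows of $\mat C$, and $\mat W$
has at most $\kappa r$ columns.
\end{theorem}

The analysis shows that whenever the excess is large, the next round is likely
to remove a fixed amount of the residual
$\norm{(\mat I-\mat W_t\mat W_t\tp)\mat C}^2$.
The algorithm cannot observe this residual, and the excess is not monotone in
$t$.
This is why it returns the basis from a random round.

We also need to shrink a known subspace that contains the competitor.
This requires no full columns.
Given an orthonormal $\mat K$ with $d\ge1$ columns,
$\Truncate(\mat C,\mat K,r,\eta)$ draws $\mat S=\Sample(\lev(\mat K),\eta/16)$.
It returns the matrix $\mat Q$ of the top $\min\{d,r+\lceil16r/\eta\rceil\}$
left singular vectors of $(\mat S\mat K)^+\mat S\mat C$.

\begin{lemma}
\label{lem:truncate}
Let $\eta\in(0,1)$, and let $\mat L$ be any fixed matrix of rank at most $r$
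with $\col(\mat L)\subseteq\col(\mat K)$.
With probability at least $1-\eta$, the projection $\mat P$ onto
$\col(\mat K\mat Q)$ satisfies
$\exc(\mat P;\mat C,\mat L)\le\eta\norm{\mat C-\mat L}^2$.
The procedure reads $d\cdot\poly(1/\eta,\log(2d))$ rows of $\mat C$.
\end{lemma}

\section{Low-Rank Tucker Decomposition from Few Entries}
\label{sec:tensor}

We now turn to tensors.
We first compete with every admissible decomposition using a somewhat larger
model, and then reduce the rank.
Proofs that are not given here appear in Appendix~\ref{app:tensor}.

\subsection{A Sweep with Nested Bases}

Applying \FindRange{} to the modes in turn gives bases
$\mat W_1,\dots,\mat W_N$, where $\mat W_n$ has $\Lambda R_n$ columns.
Their Kronecker product can have $\Lambda^NR$ columns, which is too many to
sample from or to regress on.
However, the sequential unfolding $\mat L_{[n]}$ of a tensor
$\ten L=\ten L(\theta)$ has rank at most
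\[
  \rho_n=\min\{R_1\cdots R_n,\;R_{n+1}\cdots R_N\}.
\]
After each mode we can therefore truncate the joint basis of the first $n$
modes to $\Lambda\rho_n$ columns.
The overheads of different modes then do not multiply.

The output is a Tucker decomposition whose core is a tensor train.
We call this a \emph{chain}.
It consists of matrices $\mat W_n\in\R^{I_n\times k_n}$ and
$\mat Q_n\in\R^{b_{n-1}k_n\times b_n}$ with $b_0=b_N=1$, which define
\[
  \mat B_0=[1],\qquad
  \mat K_n=\mat B_{n-1}\otimes\mat W_n,\qquad
  \mat B_n=\mat K_n\mat Q_n .
\]
The chain represents the tensor whose vectorization is $\mat B_N$.
The matrices $\mat K_n$ and $\mat B_n$ are never formed.
Let $\btau^{(>n)}=\btau^{(n+1)}\otimes\dots\otimes\btau^{(N)}$, with
$\btau^{(>N)}=[1]$.

\begin{algorithm}[H]
\caption{Relative-error approximation by a chain.}
\label{alg:sweep}
\begin{algorithmic}[1]
\Function{Sweep}{query access to $\ten X$, accuracy $\eta$}
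  \State Set $\zeta\gets\eta/(100N)$ and $\mat B_0\gets[1]$
  \For{$n=1$ to $N$}
    \State Set $\mat S\gets\Sample(\lev(\mat B_{n-1})\otimes\btau^{(>n)},\zeta)$
    \State Set $\mat W_n\gets\FindRange(\mat X_{(n)}\mat S\tp,\btau^{(n)},R_n,\zeta^2)$
      and $\mat K_n\gets\mat B_{n-1}\otimes\mat W_n$ \label{line:find}
    \If{$n<N$}
      \State Set $\mat S\gets\Sample(\btau^{(>n)},\zeta)$
      \State Set $\mat Q_n\gets\Truncate(\mat X_{[n]}\mat S\tp,\mat K_n,\rho_n,\zeta^2)$
        and $\mat B_n\gets\mat K_n\mat Q_n$ \label{line:trunc}
    \EndIf
  \EndFor
  \State Set $\mat S\gets\Sample(\lev(\mat K_N),\zeta)$ and
    $\mat Q_N\gets(\mat S\mat K_N)^+\mat S\vecz(\ten X)$ \label{line:regress}
  \State \textbf{return} the chain $(\mat W_n,\mat Q_n)_{n=1}^N$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:sweep}
Fix any tensor $\ten X$, any $\eta\in(0,1)$, and any admissible decomposition
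with tensor $\ten L$.
With probability at least $1-\eta$, the tensor $\widehat{\ten X}$ returned by
Algorithm~\ref{alg:sweep} satisfies
\[
  \norm{\ten X-\widehat{\ten X}}^2\le(1+\eta)\norm{\ten X-\ten L}^2 .
\]
The algorithm makes $\Lambda(\sum_nI_nR_n+T)$ queries and runs in expected time
$\Lambda(\sum_nI_nR_n^2+T^{O(1)})$.
The chain has $k_n\le\Lambda R_n$ and $b_n\le\Lambda\rho_n$, so it has
$\Lambda(\sum_nI_nR_n+R)$ parameters.
\end{theorem}

\subsection{Recovering the Prescribed Rank}

We could now run a solver on $\widehat{\ten X}$ and apply the triangle
inequality, but this loses a constant factor.
The loss arises because $\ten X-\widehat{\ten X}$ can be correlated with the
difference between the solver's answer and the competitor.
Our last observation is that such a correlation is useful.
If we magnify the residual and run \Sweep{} again, the correlation lets us move
$\widehat{\ten X}$ closer to $\ten X$.
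This can happen only $O(\eps^{-2})$ times in a row, so one of the solver's
answers must be good.
We find it with the following lemma.

\begin{lemma}
\label{lem:select}
Given $m$ decompositions and $\eps\in(0,1)$, we can use $\poly(m/\eps)$ queries
to select one whose loss is at most $1+\eps/3$ times the smallest of the $m$
losses, with probability at least $19/20$.
\end{lemma}

\begin{algorithm}[H]
\caption{Tucker decomposition from few entries.}
\label{alg:main}
\begin{algorithmic}[1]
\Function{SampledTucker}{query access to $\ten X$, $\alpha$-approximate solver, $\eps$}
  \State Set $h\gets\eps/144$, \ $m\gets\lceil2500/\eps^2\rceil$, \ and
    $\eta\gets1/(20(m+1))$
  \State Set $\ten X_0\gets\Sweep(\ten X,\eta)$
  \For{$t=0$ to $m-1$}
    \State Use the solver to find $\theta_t$ with
      $f_{\ten X_t}(\theta_t)\le\alpha\inf f_{\ten X_t}$ \label{line:solve}
    \State Set $\ten Y_t\gets\ten X_t+(\ten L(\theta_t)-\ten X_t)/\alpha$
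    \State Set $\ten X_{t+1}\gets\ten X_t+
      h\big(\Sweep(\ten Y_t+(\ten X-\ten X_t)/h,\;\eta)-\ten Y_t\big)$
      \label{line:update}
  \EndFor
  \State \textbf{return} the decomposition that Lemma~\ref{lem:select} selects
    from $\theta_0,\dots,\theta_{m-1}$
\EndFunction
\end{algorithmic}
\end{algorithm}

The tensors $\ten X_t$ and $\ten Y_t$ are known, so each query made by \Sweep{}
on Line~\ref{line:update} costs one query to $\ten X$.
The solver does not need to know $\btau$ or to return an admissible
decomposition.

\begin{theorem}
\label{thm:main}
Let $\ten X$ be any tensor, $\lambda\ge0$, and $\eps\in(0,1)$.
Algorithm~\ref{alg:main} makes $\Lambda(\sum_nI_nR_n+T)$ queries.
With probability at least $9/10$, it returns a decomposition $\theta$ of rank
$(R_1,\dots,R_N)$ with
\[
  f_{\ten X}(\theta)\le(1+\eps)\,\alpha\,\OPT_{\btau}.
\]
It calls the solver $O(\eps^{-2})$ times, on tensors of shape at most
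$\Lambda R_1\times\dots\times\Lambda R_N$ that are given as tensor trains.
Apart from these calls, it runs in expected time
$\Lambda(\sum_nI_nR_n^2+T^{O(1)})$.
\end{theorem}

\begin{corollary}
\label{cor:main}
With $\Lambda(\sum_nI_nR_n+T)$ queries and probability at least $9/10$, we can
find a decomposition of rank $(R_1,\dots,R_N)$ with either of these guarantees:
\begin{enumerate}
\item loss at most $(1+\eps)\OPT_{\btau}$, for any $\lambda\ge0$;
\item loss at most $(1+\eps)N\,\OPT_{\btau}$, for $\lambda=0$, in total
expected time $\Lambda(\sum_nI_nR_n^2+T^{O(1)})$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, use an exact solver.
A minimizer exists by coercivity if $\lambda>0$, and by compactness of the set
of orthonormal factors if $\lambda=0$.
For the second claim, use the truncated HOSVD, which projects mode $n$ onto the
top $R_n$ left singular vectors of the mode-$n$ unfolding.
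Its squared error is at most the sum over $n$ of the squared errors of the best
rank-$R_n$ approximations of the unfoldings~\citep{delathauwer2000}, so
$\alpha=N$.
Lemma~\ref{lem:chain} shows that it runs in polynomial time on a tensor train.
\end{proof}

\subsection{Ridge Leverage Scores and the Unrestricted Optimum}

So far the overestimates describe a competitor.
We can instead ask that they describe the input, and then the restriction on
the competitor disappears.
The leverage scores of $\mat X_{(n)}$ are of no use here, since they all equal
$1$ for a generic noisy tensor.
The ridge leverage scores discount the small singular values.

\begin{corollary}
\label{cor:ridge}
Suppose that $\btau^{(n)}\ge\lev^{\nu_n}(\mat X_{(n)})$ for all $n$, where
$0\le\nu_n\le\eps\,\OPT/(N^2R_n)$.
Then
\[
  \OPT_{(1+1/N)\btau}\le(1+\eps)\OPT .
\]
Scaling the overestimates by $1+1/N$ multiplies $T$ by less than $3$.
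Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:main} hold with
$(1+\eps)\OPT$ in place of $\OPT_{\btau}$.
\end{corollary}

\section{Lower Bound}
\label{sec:lower}

Both terms of the query bound are needed even when the input has exact low
rank.
The condition $R_n\le R/R_n$ below holds for the multilinear rank of every
nonzero tensor.

\begin{theorem}
\label{thm:lower}
Let $\lambda=0$.
For each $n$, suppose that $R_n\le R/R_n$, that $T_n>R_n$ is an integer
dividing $I_n$, and that every entry of $\btau^{(n)}$ is $T_n/I_n$.
Suppose a randomized adaptive algorithm makes at most $q$ queries and, for
every $\ten X$, outputs with probability at least $1/2$ a tensor
$\widehat{\ten X}$ of any rank with
$\norm{\ten X-\widehat{\ten X}}^2\le c\,\OPT_{\btau}$, where $c<\infty$.
Then
\[
  q\ge\max\Big\{\frac T2-1,\;\max_n I_nR_n\Big\}
   \ge\frac{\sum_nI_nR_n+T}{N+4}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, combines two standard arguments: a
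hidden block and a dimension count.

\section{Conclusion}

Overestimates for leverage scores were known to be enough for the regression
steps of ALS.
We have shown that they are enough for the entire Tucker decomposition problem,
on arbitrary inputs and with a number of queries that is optimal up to a factor
$\poly(N/\eps,\log T)$.
The degree of this polynomial is large in our analysis, and we make no claim
that the algorithm is practical with the stated parameters.
It remains open to find the right dependence on $\eps$ and $N$, and to make the
running time nearly linear in $T$.

\appendix

\section{Missing Analysis from Section~\ref{sec:matrix}}
\label{app:matrix}

\subsection{Sampling Estimates}

We use the matrix Bernstein inequality~\citep[Theorem 1.4]{tropp2012}.
It states that independent, symmetric, mean-zero $d\times d$ matrices
$\mat Y_i$ with $\norm{\mat Y_i}_2\le b$ and
$\norm{\sum_i\E\mat Y_i^2}_2\le v$ satisfy
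$\Pr(\norm{\sum_i\mat Y_i}_2\ge x)\le2d\exp(-x^2/(2v+2bx/3))$.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
The matrix $\mat H\tp\mat S\tp\mat S\mat H$ is the average of $s$ independent
copies of $\mat h_{j:}\tp\mat h_{j:}/q_j$.
Each copy is positive semidefinite, has spectral norm at most $\Phi$, and has
mean $\mat H\tp\mat H\preceq\mat I$.
Bernstein's inequality therefore applies with $b=v=\Phi/s$, and \eqref{eq:s1}
fails with probability at most $2\Phi\exp(-\zeta^2s/(3\Phi))\le\zeta$.

Rows with $q_j=0$ have $\mat h_{j:}=\mat0$, so
$\mat H\tp\mat S\tp\mat S\mat B$ is unbiased, and
\[
  \E\norm{\mat H\tp\mat S\tp\mat S\mat B-\mat H\tp\mat B}^2
  \le\frac1s\sum_{j:\,q_j>0}\frac{\norm{\mat h_{j:}}^2\norm{\mat b_{j:}}^2}{q_j}
  \le\frac\Phi s\norm{\mat B}^2\le\zeta^3\norm{\mat B}^2 .
\]
Also $\E\norm{\mat S\mat B}^2\le\norm{\mat B}^2$.
By Markov's inequality, \eqref{eq:s2} and \eqref{eq:s3} each fail with
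probability at most $\zeta$.

For \eqref{eq:s4}, we have $\mat H\tp\mat B=\mat0$ and
\[
  (\mat S\mat H)^+\mat S\mat M-\mat H\tp\mat M
  =(\mat H\tp\mat S\tp\mat S\mat H)^{-1}\mat H\tp\mat S\tp\mat S\mat B .
\]
The inverse has spectral norm at most $2$ by \eqref{eq:s1}, and the remaining
factor is bounded by \eqref{eq:s2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Let $\mat E=\mat M-\mat L$, and let $\mat V$ be an orthonormal basis of the row
space of $\mat L$.
Condition on the event of Lemma~\ref{lem:sample} for $\mat H=\mat V$ and
$\mat B=\mat E\tp$.
Let $\mat P$ be a projection as in the statement.
Put $\mat D=(\mat I-\mat P)\mat L$, $e=\norm{\mat E}$, and $d=\norm{\mat D}$.
Since $\mat D=\mat D\mat V\mat V\tp$, Equations \eqref{eq:excess},
\eqref{eq:s1}, and \eqref{eq:s2} give
\begin{align*}
  \exc(\mat P;\mat M\mat S\tp,\mat L\mat S\tp)
  &=2\ip{\mat E\mat S\tp\mat S\mat V}{\mat D\mat V}
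    +\ip{\mat D\mat V(\mat V\tp\mat S\tp\mat S\mat V)}{\mat D\mat V}\\
  &\ge\exc(\mat P;\mat M,\mat L)-2\zeta ed-\zeta d^2 .
\end{align*}
The left side is at most $\zeta e^2$, by the hypothesis and \eqref{eq:s3}.
Hence
\[
  d^2-2ed\le\exc(\mat P;\mat M,\mat L)\le\zeta(e+d)^2 .
\]
For $\zeta\le1/4$ this forces $d\le4e$, and so
$\exc(\mat P;\mat M,\mat L)\le25\zeta e^2$.
\end{proof}

\subsection{Alternating Row and Column Sampling}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Let $\mat U$ be an orthonormal basis of $\col(\mat L)$.
Put $\mat E=\mat C-\mat L$, $e=\norm{\mat E}$, and $a=8e\sqrt{8/\eta}$.
Write $\mat P_t=\mat W_t\mat W_t\tp$ and $\mat Z_t=(\mat I-\mat P_t)\mat C$.

\textbf{Step 1: The initial subspace.}
Let $\mat\Pi=\mat I-\mat V\mat V\tp$ and $\mat F=\mat L\mat\Pi$.
Apply Lemma~\ref{lem:sample} to the sample on Line~\ref{line:rows}, with
$\mat H=\mat U$ and $\mat B=\mat E$.
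The matrix $\mat S\mat L$ has rank at most $r$, so the Eckart--Young theorem
gives $\norm{\mat S\mat C\mat\Pi}\le\norm{\mat S\mat E}$.
By \eqref{eq:s1} and \eqref{eq:s3},
\[
  \norm{\mat F}\le\sqrt2\norm{\mat S\mat L\mat\Pi}
  \le2\sqrt2\norm{\mat S\mat E}\le\frac{3a}8,
  \qquad
  \norm{\mat C\mat\Pi}\le\norm{\mat F}+e\le\frac a2 .
\]
Next apply \eqref{eq:s4} to the sample on Line~\ref{line:cols}, with
$\mat H=\mat V$ and $\mat M=\mat C\tp$.
It shows that $\mat C\mat V$ is within $2\xi\norm{\mat C\mat\Pi}\le\xi a$ of a
matrix whose columns lie in $\col(\mat W_0)$.
The subspaces $\col(\mat W_t)$ only grow, so for all $t$,
\begin{equation}
\label{eq:init}
  \norm{\mat Z_t\mat V}\le\xi a,\qquad
  \norm{\mat Z_t}\le\xi a+\frac a2\le a,\qquad
  \norm{\mat F}\le a .
\end{equation}
These two applications fail with probability at most $3\eta/8+3\xi$.
From now on we fix an outcome of the two samples for which both succeed.

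\textbf{Step 2: A condition for small excess.}
Call round $t$ \emph{bad} if $\ip{\mat Z_t}{\mat F}>8\xi a^2$.
This is determined before the round begins.
Let $\mat D=(\mat I-\mat P_t)\mat L$, so that
$\norm{\mat D}\le\norm{\mat Z_t}+e\le2a$.
We have $\ip{\mat Z_t}{\mat D\mat\Pi}=\ip{\mat Z_t}{\mat F}$.
If round $t$ is not bad, then \eqref{eq:excess} and \eqref{eq:init} give
\[
  \exc(\mat P_t;\mat C,\mat L)\le2\ip{\mat Z_t}{\mat D}
  =2\ip{\mat Z_t\mat V}{\mat D\mat V}+2\ip{\mat Z_t}{\mat F}
  \le20\xi a^2\le\eta e^2 .
\]
It remains to show that few rounds are bad.
If $a=0$ there are none, so assume $a>0$.

\textbf{Step 3: The sampled rows detect a bad round.}
Fix a bad round and drop the subscript $t$.
Let $\mat U'=(\mat I-\mat P)\mat U$ and $\mat H=[\,\mat W\;\;\mat U'\,]$.
The two blocks are mutually orthogonal and have spectral norm at most $1$, so
$\norm{\mat H}_2\le1$.
Row $i$ of $\mat U'=\mat U-\mat W(\mat W\tp\mat U)$ has norm at most
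$\sqrt{\tau_i}+\sqrt{\ell_i(\mat W)}$.
Therefore $\norm{\mat h_{i:}}^2\le2\tau_i+3\ell_i(\mat W)$.
The number of columns of $\mat H$ is at most the sum of these weights.
So Lemma~\ref{lem:sample} applies to the sample on Line~\ref{line:residual},
with this $\mat H$ and $\mat B=\mat Z$.
We have $\mat W\tp\mat Z=\mat0$ and $(\mat U')\tp\mat Z=\mat U\tp\mat Z$.
Reading off the blocks, with probability at least $1-3\xi$,
\begin{gather*}
  \norm{(\mat S\mat W)^+\mat S\mat Z}\le2\xi a,\qquad
  \norm{(\mat S\mat U')\tp\mat S\mat Z-\mat U\tp\mat Z}\le\xi a,\\
  \norm{(\mat S\mat U')\tp\mat S\mat W}_2\le\xi,\qquad
  \norm{\mat S\mat U'}_2\le2,\qquad
  \norm{\mat S\mat Z}^2\le a^2/\xi .
\end{gather*}
Since $\mat C=\mat W\mat W\tp\mat C+\mat Z$, the matrix computed on
Line~\ref{line:residual} equals
$\widetilde{\mat Z}=\mat S\mat Z-\mat S\mat W(\mat S\mat W)^+\mat S\mat Z$.
This is a projection of $\mat S\mat Z$.
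Consequently,
\begin{equation}
\label{eq:visible}
  \norm{\widetilde{\mat Z}}^2\le a^2/\xi,\qquad
  \norm{(\mat S\mat U')\tp\widetilde{\mat Z}-\mat U\tp\mat Z}
  \le\xi a+2\xi^2a\le2\xi a .
\end{equation}
Let $\Gamma=\{j:\norm{\widetilde{\mat z}_{:j}}>\xi\norm{\mat z_{:j}}\}$, and let
$\mat Z_\Gamma$ be $\mat Z$ with the columns outside $\Gamma$ set to zero.
The columns of $\widetilde{\mat Z}$ outside $\Gamma$ have total Frobenius norm
at most $\xi a$.
Restricting \eqref{eq:visible} to these columns gives
\[
  \norm{\mat U\tp(\mat Z-\mat Z_\Gamma)}
  \le\norm{\mat S\mat U'}_2\,\xi a+2\xi a\le4\xi a .
\]
Since $\mat F=\mat U\mat U\tp\mat F$, we get
$\ip{\mat Z-\mat Z_\Gamma}{\mat F}\le4\xi a^2$.
The round is bad, so $\ip{\mat Z_\Gamma}{\mat F}>4\xi a^2$.
Let $\mat V'$ be an orthonormal basis of the row space of $\mat F$, which has
dimension at most $r$.
Then $\ip{\mat Z_\Gamma}{\mat F}\le a\norm{\mat Z_\Gamma\mat V'}$, and therefore
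\begin{equation}
\label{eq:signal}
  \norm{\mat Z_\Gamma\mat V'}>4\xi a .
\end{equation}

\textbf{Step 4: The sampled columns make progress.}
Let $j_1,\dots,j_k$ be the indices drawn on Line~\ref{line:draw}, and let
$q_j=\norm{\widetilde{\mat z}_{:j}}^2/\norm{\widetilde{\mat Z}}^2$.
For $j\in\Gamma$ we have $q_j>0$ and $\norm{\mat z_{:j}}^2/q_j\le a^2/\xi^3$.
The matrix
\[
  \mat Y=\frac1k\sum_{l:\,j_l\in\Gamma}
  \frac{\mat z_{:j_l}\mat v'_{j_l:}}{q_{j_l}}
\]
has mean $\mat Z_\Gamma\mat V'$.
Since $k\ge4r\xi^{-5}$,
\[
  \E\norm{\mat Y-\mat Z_\Gamma\mat V'}^2
  \le\frac1k\sum_{j\in\Gamma}\frac{\norm{\mat z_{:j}}^2\norm{\mat v'_{j:}}^2}{q_j}
  \le\frac{ra^2}{k\xi^3}\le\frac{\xi^2a^2}4 .
\]
Thus $\norm{\mat Y-\mat Z_\Gamma\mat V'}\le\xi a$ with probability at least $3/4$.
The matrix $\mat P'=\mat P_{t+1}-\mat P_t$ projects onto the span of the
vectors $\mat z_{:j_l}$, so $\mat P'\mat Y=\mat Y$.
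By \eqref{eq:signal},
\[
  \norm{\mat P'\mat Z}\ge\norm{\mat P'\mat Z_\Gamma\mat V'}
  \ge\norm{\mat Z_\Gamma\mat V'}
    -\norm{(\mat I-\mat P')(\mat Z_\Gamma\mat V'-\mat Y)}\ge3\xi a .
\]
We have $\mat Z_{t+1}=(\mat I-\mat P')\mat Z_t$.
So a bad round decreases $\norm{\mat Z_t}^2$ by at least $9\xi^2a^2$, with
conditional probability at least $\frac34(1-3\xi)\ge\frac12$.

\textbf{Step 5: Counting.}
The quantity $\norm{\mat Z_t}^2$ is nonnegative, nonincreasing, and initially
at most $a^2$.
The expected number of bad rounds is therefore at most $2/(9\xi^2)$.
The returned round is bad with probability at most $\xi$, and the total failure
probability is at most $3\eta/8+4\xi\le\eta$.

The algorithm reads $O(r\xi^{-3}\log(2r/\xi)+r\xi^{-8})$ columns, which also
bounds the dimension of every $\mat W_t$.
Since $r\le\norm{\btau}_1$, the weights of each of the $m+1$ row samples sum to
at most $\norm{\btau}_1\poly(1/\eta,\log(2r))$.
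This gives the bound on the number of rows.
\end{proof}

\subsection{Truncating a Known Subspace}

\begin{proof}[Proof of Lemma~\ref{lem:truncate}]
Let $\zeta=\eta/16$, $e=\norm{\mat C-\mat L}$, and
$\widehat{\mat C}=(\mat S\mat K)^+\mat S\mat C$.
Let $k$ be the number of columns of $\mat Q$.
If $k=d$, then $\mat P\mat L=\mat L$ and the excess is zero.
Otherwise $k-r\ge r/\zeta$.

Since $\norm{(\mat I-\mat K\mat K\tp)\mat C}\le e$, Equation~\eqref{eq:s4}
gives $\norm{\widehat{\mat C}-\mat K\tp\mat C}\le2\zeta e$ with probability at
least $1-3\zeta$.
Then $\widehat{\mat C}$ is within $2e$ of $\mat K\tp\mat L$, which has rank at
most $r$.
Hence
\[
  \norm{(\mat I-\mat Q\mat Q\tp)\widehat{\mat C}}_2^2
  =\sigma_{k+1}^2(\widehat{\mat C})\le\frac{4e^2}{k-r}\le\frac{4\zeta e^2}r .
\]
The matrix $\mat D=(\mat I-\mat P)\mat L$ has rank at most $r$, and its columns
lie in $\col(\mat K)$.
By \eqref{eq:holder},
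\[
  \ip{(\mat I-\mat P)\mat C}{\mat D}
  =\ip{(\mat I-\mat Q\mat Q\tp)\mat K\tp\mat C}{\mat K\tp\mat D}
  \le(2\sqrt\zeta+2\zeta)\,e\norm{\mat D}\le4\sqrt\zeta\,e\norm{\mat D}.
\]
Now \eqref{eq:excess} and the inequality $2xy-y^2\le x^2$ bound the excess by
$16\zeta e^2=\eta e^2$.
The number of rows read is at most the size of $\Sample(\lev(\mat K),\zeta)$,
whose weights sum to $d$.
\end{proof}

\section{Missing Analysis from Section~\ref{sec:tensor}}
\label{app:tensor}

\subsection{Computing with Chains}

The operations below are standard for tensor
trains~\citep{oseledets2011,bharadwaj2024}.
They are needed only for the running times.
Call a chain \emph{normalized} if all $\mat W_n$, and all $\mat Q_n$ with
$n<N$, are orthonormal.
In that case all $\mat K_n$, and all $\mat B_n$ with $n<N$, are orthonormal too.

\begin{lemma}
\label{lem:chain}
Let $w$ bound all the dimensions $k_n$ and $b_n$ of a chain.
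\begin{enumerate}
\item A decomposition is a chain with $k_n=R_n$ and $b_n\le R$.
A linear combination of chains is a chain whose dimensions are at most the sums
of theirs.
A chain can be normalized in time $O(\sum_nI_nk_n^2)+\poly(Nw)$.
\item A row of $\mat K_n$ or $\mat B_n$ can be computed in time $\poly(Nw)$,
and a mode-$n$ fiber of the tensor in time $O(I_nk_n)+\poly(Nw)$.
\item For a normalized chain, after $O(\sum_nI_nk_n)$ preprocessing, we can
sample in expected time $\poly(Nw)$ in proportion to the squared entries of any
nonzero vector $\mat K_n\mat y$.
The same holds for sampling in proportion to $\lev(\mat K_n)$, or to
$\lev(\mat B_n)$ for $n<N$.
\item The tensor equals $\ten C\times_1\mat W_1\cdots\times_N\mat W_N$, where
$\ten C\in\R^{k_1\times\dots\times k_N}$ is the tensor train with cores $\mat Q_n$.
The truncated HOSVD of $\ten C$ takes time $\poly(NwR)$.
\end{enumerate}
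\end{lemma}

\begin{proof}
(1) For a decomposition, take $\mat W_n=\mat A^{(n)}$, $\mat Q_n=\mat I$ for
$n<N$, and $\mat Q_N=\vecz(\ten G)$.
To add chains, concatenate their matrices $\mat W_n$ and place their matrices
$\mat Q_n$ in separate blocks.
To normalize, take QR factorizations of $\mat W_1,\mat Q_1,\mat W_2,\mat Q_2,\dots$
in this order, absorbing each triangular factor into the next $\mat Q$.

(2) Evaluate the recursion that defines the chain.
For a fiber, first compute its coordinates in $\mat W_n$.

(3) Reshape $\mat y$ into $\mat Y\in\R^{b_{n-1}\times k_n}$, so that
$\mat K_n\mat y$ reshapes into $\mat B_{n-1}\mat Y\mat W_n\tp$.
Let $\mat w_{i:}$ be row $i$ of $\mat W_n$.
The last index equals $i$ with probability
$\norm{\mat Y\mat w_{i:}\tp}^2/\norm{\mat Y}^2\le\ell_i(\mat W_n)$.
It can be drawn by rejection sampling from $\lev(\mat W_n)/k_n$, with $k_n$
trials in expectation.
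We then recurse on $\mat B_{n-1}(\mat Y\mat w_{i:}\tp)$.
To sample from the leverage scores of an orthonormal matrix, apply this
procedure to a uniformly random column.

(4) The identity follows from the mixed-product rule for Kronecker products.
Each Gram matrix $\mat C_{(n)}\mat C_{(n)}\tp$, and each of the $R$ entries of
the projected core, is obtained by contracting the train one mode at a time.
\end{proof}

\subsection{Analysis of the Sweep}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
Let $\mat A^{(1)},\dots,\mat A^{(N)}$ be the admissible factors of $\ten L$.
Define tensors $\ten L_n$ for $0\le n<N$, and $\ten L_n'$ for $1\le n\le N$, by
\[
  (\mat L_n)_{[n]}=\mat B_n\mat B_n\tp\mat L_{[n]},\qquad
  (\mat L'_n)_{[n]}=\mat K_n\mat K_n\tp\mat L_{[n]} .
\]
Thus $\ten L_0=\ten L$.
We show that each step in the sequence
$\ten L_0,\ten L_1',\ten L_1,\ten L_2',\dots,\ten L_N',\widehat{\ten X}$
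increases the squared distance to $\ten X$ by a factor of at most $1+25\zeta$,
except with probability at most $4\zeta$.
In each step we condition on all earlier randomness, so the competitor is fixed.

\textbf{From $\ten L_{n-1}$ to $\ten L_n'$.}
Let $\mat L=(\mat L_{n-1})_{(n)}$.
The tensor $\ten L_{n-1}$ is obtained from $\ten L$ by a linear map on the
first $n-1$ modes.
Hence $\col(\mat L)\subseteq\col(\mat A^{(n)})$, and the row space of $\mat L$
lies in
$\col(\mat B_{n-1}\otimes\mat A^{(n+1)}\otimes\dots\otimes\mat A^{(N)})$.
It follows that
\[
  \lev(\mat L\tp)\le\lev(\mat B_{n-1})\otimes\btau^{(>n)},\qquad
  \lev(\mat L\mat S\tp)\le\btau^{(n)},
\]
and that $\mat L\mat S\tp$ has rank at most $R_n$.
Apply Lemma~\ref{lem:pool} with $\mat M=\mat X_{(n)}$.
Then apply Theorem~\ref{thm:range} to Line~\ref{line:find} with the competitor
$\mat L\mat S\tp$.
The claim follows, because $\ten L_{n-1}\times_n\mat W_n\mat W_n\tp=\ten L_n'$.

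\textbf{From $\ten L_n'$ to $\ten L_n$.}
Let $\mat L=(\mat L'_n)_{[n]}$.
It has rank at most $\rho_n$, its columns lie in $\col(\mat K_n)$, and
$\lev(\mat L\tp)\le\btau^{(>n)}$.
Apply Lemma~\ref{lem:pool} with $\mat M=\mat X_{[n]}$.
Then apply Lemma~\ref{lem:truncate} to Line~\ref{line:trunc} with the
competitor $\mat L\mat S\tp$.
The claim follows, because $\col(\mat B_n)\subseteq\col(\mat K_n)$ implies
$\mat B_n\mat B_n\tp\mat L=(\mat L_n)_{[n]}$.

\textbf{From $\ten L_N'$ to $\widehat{\ten X}$.}
Apply \eqref{eq:s4} to Line~\ref{line:regress}.
By the Pythagorean theorem,
\[
  \norm{\ten X-\widehat{\ten X}}^2
  \le(1+4\zeta^2)\norm{(\mat I-\mat K_N\mat K_N\tp)\vecz(\ten X)}^2
  \le(1+4\zeta^2)\norm{\ten X-\ten L_N'}^2 .
\]

There are $2N$ steps.
The total factor is at most $\exp(50N\zeta)=\exp(\eta/2)\le1+\eta$, and the
total failure probability is at most $8N\zeta\le\eta$.

\textbf{Cost.}
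Theorem~\ref{thm:range} gives $k_n\le\Lambda R_n$.
The definition of \Truncate{} gives $b_n\le\rho_n+\lceil16\rho_n/\zeta^2\rceil$.
Neither bound involves the dimensions at earlier modes.
The matrix $\mat Q_n$ therefore has at most
$\Lambda\rho_{n-1}R_n\rho_n\le\Lambda R$ entries.

On Line~\ref{line:find}, the pool has at most
$\Lambda\rho_{n-1}T_{n+1}\cdots T_N\le\Lambda T/T_n$ columns.
We read $\Lambda T_n$ of its rows and $\Lambda R_n$ of its columns, which is
$\Lambda(T+I_nR_n)$ entries.
On Line~\ref{line:trunc}, the pool has at most $\Lambda T_{n+1}\cdots T_N$
columns.
We read $\Lambda\rho_{n-1}R_n\le\Lambda T_1\cdots T_n$ of its rows, which is
$\Lambda T$ entries.
Line~\ref{line:regress} reads $\Lambda R$ entries.
Summing over $n$ gives the query bound.

Maintaining the bases and the row weights in \FindRange{} takes time
$\Lambda I_nR_n^2$.
All other work consists of linear algebra on matrices with at most $\Lambda T$
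rows and columns, together with $\Lambda T$ samples and row evaluations as in
Lemma~\ref{lem:chain}.
\end{proof}

\subsection{Analysis of the Outer Iteration}

The selection lemma uses the importance sampling estimator for inner products,
as in \citet{tang2019}.

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Consider two candidates with tensors $\ten L,\ten L'$, penalties $p,p'$, and
losses $f,f'$.
Let $\ten D=\ten L-\ten L'$, $\ten E=\ten X-(\ten L+\ten L')/2$, and
$\bar f=\max\{f,f'\}$.
Then
\[
  f-f'=p-p'-2\ip{\ten E}{\ten D},\qquad
  \norm{\ten D}^2\le4\bar f,\qquad\norm{\ten E}^2\le\bar f .
\]
If $\ten D=0$, we know $f-f'$ exactly.
Otherwise, draw a multi-index $i$ with probability $d_i^2/\norm{\ten D}^2$ and
query $x_i$.
The variable $\norm{\ten D}^2e_i/d_i$ has mean $\ip{\ten E}{\ten D}$ and second
moment at most $\norm{\ten D}^2\norm{\ten E}^2\le4\bar f^2$.
Let $\gamma=\eps/(4m)$.
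By Chebyshev's inequality, averaging $\lceil320m/\gamma^2\rceil$ copies
estimates $f-f'$ within $\gamma\bar f$, except with probability $1/(20m)$.
When the estimate is this accurate, the candidate that appears better has loss
at most $\min\{f,f'\}/(1-\gamma)$.

Scan the $m$ candidates and keep the apparent winner of each comparison.
With probability at least $19/20$, the final loss exceeds the smallest one by a
factor of at most $(1-\gamma)^{-m}\le(1-\eps/4)^{-1}\le1+\eps/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an admissible decomposition $\theta^*$.
Put $\ten L=\ten L(\theta^*)$ and $\Delta=f_{\ten X}(\theta^*)$.
We show that the output has loss at most $(1+\eps)\alpha\Delta$ with
probability at least $9/10$.
The algorithm does not depend on $\theta^*$, so the theorem follows by letting
$\Delta$ decrease to $\OPT_{\btau}$.

Write $\ten L_t=\ten L(\theta_t)$ and $\ten Z_t=\ten X-\ten X_t$.
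The input of each call to \Sweep{} is determined by earlier randomness.
By Theorem~\ref{thm:sweep}, all $m+1$ calls succeed against the competitor
$\ten L$ with probability at least $19/20$.
Assume that they do.
The first call gives $\norm{\ten Z_0}^2\le2\Delta$.
By Line~\ref{line:update}, the tensor $\ten Z_{t+1}$ is $h$ times the
difference between the input and the output of the call in round $t$.
Therefore
\begin{equation}
\label{eq:step}
  \norm{\ten Z_{t+1}}^2
  \le(1+\eta)\,h^2\norm{\ten Y_t+\ten Z_t/h-\ten L}^2
  =(1+\eta)\norm{\ten Z_t-h(\ten L-\ten Y_t)}^2 .
\end{equation}

\textbf{A poor answer gives a correlation.}
For every decomposition $\theta$,
\[
  f_{\ten X}(\theta)=f_{\ten X_t}(\theta)
  +2\ip{\ten Z_t}{\ten X_t-\ten L(\theta)}+\norm{\ten Z_t}^2 .
\]
Take this identity for $\theta_t$ and subtract $\alpha$ times the identity for
$\theta^*$.
We have $f_{\ten X_t}(\theta_t)\le\alpha f_{\ten X_t}(\theta^*)$ and $\alpha\ge1$.
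The definition of $\ten Y_t$ gives
$(\ten X_t-\ten L_t)-\alpha(\ten X_t-\ten L)=\alpha(\ten L-\ten Y_t)$.
Hence
\begin{equation}
\label{eq:corr}
  f_{\ten X}(\theta_t)-\alpha\Delta\le2\alpha\ip{\ten Z_t}{\ten L-\ten Y_t}.
\end{equation}

\textbf{Some answer is good.}
We claim that $f_{\ten X}(\theta_t)\le(1+\eps/3)\alpha\Delta$ for some $t<m$.
If $\Delta=0$, then $\ten Z_0=0$, and \eqref{eq:corr} proves the claim for $t=0$.
Let $\Delta>0$ and suppose that the claim fails.
Then \eqref{eq:corr} gives $2\ip{\ten Z_t}{\ten L-\ten Y_t}>\eps\Delta/3$ for
all $t<m$.
Whenever $\norm{\ten Z_t}^2\le2\Delta$, we have
$f_{\ten X_t}(\theta^*)\le2\Delta+2\norm{\ten Z_t}^2\le6\Delta$, and so
\[
  \norm{\ten L-\ten Y_t}
  \le\norm{\ten L-\ten X_t}+\frac{\norm{\ten L_t-\ten X_t}}\alpha
  \le\sqrt{6\Delta}+\frac{\sqrt{6\alpha\Delta}}\alpha\le\sqrt{24\Delta}.
\]
Substitute these bounds into \eqref{eq:step}, and use $h=\eps/144$ and
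$\eta\le\eps^2/50000$:
\begin{align*}
  \norm{\ten Z_{t+1}}^2
  &\le(1+\eta)\Big(\norm{\ten Z_t}^2-\frac{h\eps\Delta}3+24h^2\Delta\Big)\\
  &\le\norm{\ten Z_t}^2-\frac{\eps^2\Delta}{864}+2\eta\Delta
  \le\norm{\ten Z_t}^2-\frac{\eps^2\Delta}{1000}.
\end{align*}
In particular, $\norm{\ten Z_{t+1}}^2\le2\Delta$ again.
By induction, $\norm{\ten Z_m}^2\le2\Delta-m\eps^2\Delta/1000<0$.
This contradiction proves the claim.

Lemma~\ref{lem:select} fails with probability at most $1/20$.
Otherwise the output has loss at most
$(1+\eps/3)^2\alpha\Delta\le(1+\eps)\alpha\Delta$.

\textbf{Cost.}
The query bound follows from Theorem~\ref{thm:sweep} and
Lemma~\ref{lem:select}, since $m$ and $1/\eta$ are $O(\eps^{-2})$.
Each of $\ten X_t$ and $\ten Y_t$ is a linear combination of at most $2t+2$
tensors returned by \Sweep{} or by the solver.
We keep the coefficients of these combinations.
By Lemma~\ref{lem:chain}, each is then a chain with $k_n\le\Lambda R_n$ and
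$b_n\le\Lambda R$.

For Line~\ref{line:solve}, normalize the chain of $\ten X_t$, so that
$\ten X_t=\ten C\times_1\mat W_1\cdots\times_N\mat W_N$ with orthonormal
$\mat W_n$.
Replacing each factor $\mat A^{(n)}$ by $\mat W_n\tp\mat A^{(n)}$ turns a
decomposition for $\ten X_t$ into one for $\ten C$, and increases neither the
error nor the penalty.
Thus $\inf f_{\ten C}\le\inf f_{\ten X_t}$.
Conversely, multiplying the factors of a decomposition for $\ten C$ by the
$\mat W_n$ gives a decomposition for $\ten X_t$ with the same loss.
It therefore suffices to run the solver on $\ten C$.

A call to \Sweep{} requests $\Lambda R_n$ full fibers in each mode $n$, and
$\Lambda T$ other entries.
By Lemma~\ref{lem:chain}, evaluating $\ten X_t$ and $\ten Y_t$ at these
positions takes time $\Lambda(\sum_nI_nR_n^2+T^{O(1)})$.
The same bound covers the normalizations and the sampling in
Lemma~\ref{lem:select}.
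\end{proof}

\subsection{Ridge Leverage Scores}

\begin{proof}[Proof of Corollary~\ref{cor:ridge}]
Let $\sigma_k$ be the nonzero singular values of $\mat X_{(n)}$, with left
singular vectors $\mat u_{:k}$.
Then
\[
  \ell_i^{\nu_n}(\mat X_{(n)})
  =\sum_k\frac{\sigma_k^2}{\sigma_k^2+\nu_n}\,u_{ik}^2 .
\]
Let $\mat P_n$ project onto the vectors $\mat u_{:k}$ with $\sigma_k^2>N\nu_n$.
Their coefficients in this sum are at least $N/(N+1)$.
Hence $\lev(\mat P_n)\le(1+1/N)\btau^{(n)}$.
Also $\norm{(\mat I-\mat P_n)\mat X_{(n)}}_2^2\le N\nu_n$.

Take any decomposition, and replace $\mat A^{(n)}$ by $\mat P_n\mat A^{(n)}$
for $n=1,\dots,N$ in turn.
The result is admissible for $(1+1/N)\btau$, and the penalty does not increase.
At step $n$, the mode-$n$ unfolding of the current tensor has rank at most $R_n$.
By \eqref{eq:excess} and \eqref{eq:holder}, the squared error increases by at most
\[
  \max_{y\ge0}\big(2\sqrt{R_nN\nu_n}\,y-y^2\big)=R_nN\nu_n\le\frac{\eps\,\OPT}N .
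\]
Summing over $n$ and taking the infimum over decompositions proves the claim.
\end{proof}

\section{Missing Analysis from Section~\ref{sec:lower}}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give two distributions on tensors with $\OPT_{\btau}=0$.
On such a tensor, the algorithm succeeds only if it outputs $\ten X$ exactly.
For each distribution, we may fix the random choices of the algorithm so that
it is deterministic and succeeds with probability at least $1/2$ over the input.

\textbf{A hidden block.}
Split the indices of mode $n$ into $T_n$ groups of size $I_n/T_n$.
This partitions the entries into $T$ blocks.
Let $\ten X$ be the indicator of a uniformly random block.
It has rank one, and the indicator of a group has leverage scores at most
$T_n/I_n$, so $\OPT_{\btau}=0$.
The run in which every query is answered with zero touches at most $q$ blocks.
If the hidden block is any other, the algorithm follows this run and gives the
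same output.
It therefore succeeds on at most $q+1$ of the $T$ inputs, so $q\ge T/2-1$.

\textbf{An unknown factor.}
Fix $n$.
By the Schur--Horn theorem, for each mode $l$ there is an orthonormal
$\mat U^{(l)}\in\R^{I_l\times R_l}$ whose leverage scores all equal $R_l/I_l$.
Since $R_n\le R/R_n$, there is a core $\ten G$ for which $\mat G_{(n)}$ has
rank $R_n$.
Let $\ten X$ have this core, the factors $\mat U^{(l)}$ for $l\ne n$, and a
mode-$n$ factor $\mat A$ drawn uniformly from a ball around $\mat U^{(n)}$.
Since $T_n>R_n$, all these decompositions are admissible if the ball is small
enough.
The map $\mat A\mapsto\ten X$ is linear and injective on $\R^{I_n\times R_n}$.

Suppose that $q<I_nR_n$.
For a set $\Omega$ of at most $q$ positions, let $\mathcal A_\Omega$ be the set
of $\mat A$ on which the algorithm queries exactly $\Omega$ and succeeds.
Two members of $\mathcal A_\Omega$ whose tensors agree on $\Omega$ lead to the
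same run and the same output, so they are equal.
Thus $\mathcal A_\Omega$ meets each level set of the linear map
$\mat A\mapsto(x_i)_{i\in\Omega}$ in at most one point.
These level sets have positive dimension, so $\mathcal A_\Omega$ has measure
zero by Fubini's theorem.
There are finitely many sets $\Omega$, so the algorithm succeeds with
probability zero, a contradiction.
Hence $q\ge I_nR_n$.

Finally, $T\ge2^N\ge4$ gives $T\le4(T/2-1)\le4q$.
Therefore $\sum_nI_nR_n+T\le(N+4)q$.
\end{proof}

\end{document}
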